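# RIGID KISSING CONFIGURATIONS ATTAIN THE ASYMPTOTIC BOUND

Claude

*Autonomous unpublished manuscript*

*ABSTRACT.* A spherical code is rigid if rotations are its only deformations that do not decrease the minimal angle. We prove that rigid kissing configurations have the same upper exponential growth rate as the kissing numbers themselves, although this rate is unknown. More precisely, a subexponential fraction of any kissing configuration in dimension $n$ can be slightly perturbed and completed to a rigid one in some dimension $n+o(n)$.

Consequently, at the angle $\pi/3$ the asymptotic bound separates the positive rational rates realised by infinitely many rigid codes from those realised by finitely many, provided that rates are rounded as for discrete codes. At all other acute angles we prove that the asymptotic bound is attained by codes with the weaker property of local jamming.

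## 1. Introduction: notation and summary

**1.1. Spherical codes and the asymptotic bound.** An *$s$–code* is a finite set $X\subset S^{n-1}$ in which different points have scalar product at most $s$. A *kissing configuration* is a $\frac12$–code. The *code point* of $X$ is $(R,\varphi)$, where $R=n^{-1}\log_2\operatorname{card}X$ and $\varphi$ is the minimal angle.

Let $M(n,\varphi)$ be the largest cardinality of a $\cos\varphi$–code. We use the asymptotic bound of Manin and Marcolli [ManMar19] in the form
$$\alpha(\varphi)=\limsup_{n\to\infty}\frac1n\log_2M(n,\varphi).$$
Its value is not known at any acute angle. The classical estimates give $\log_2(2/\sqrt3)\le\alpha(\pi/3)<0.402$, see [Sh59], [KaLe78]. For later work on the two sides see [JeJoPe18], [Sa26].

**1.2. Rigidity.** Our terminology follows [CoJiKuTo11], with the addition of cages.

**1.2.1. Definition.** *Let $s$ be the largest scalar product of different points of a code $Y$.*

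*a) $Y$ is rigid if every continuous motion of $Y$ through $s$–codes preserves all distances. It is locally jammed if no single point can be so moved while the others stay fixed.*

*b) $Y$ is infinitesimally rigid if every family of vectors $\dot y\perp y$, such that $\langle\dot y,y'\rangle+\langle y,\dot y'\rangle\le0$ whenever $\langle y,y'\rangle=s$, has the form $\dot y=Ay$ with $A$ skew–symmetric.*

*c) A unit vector $x$ is caged by a finite set of unit vectors $a$ with $\langle x,a\rangle=s$ if no non–zero $v\perp x$ satisfies $\langle v,a\rangle\le0$ for all of them.*

Infinitesimal rigidity implies rigidity ([CoJiKuTo11], Theorem 2.2). A code in which each point is caged by other points is locally jammed.

Two rules follow directly from the definitions, provided that all sets involved, including the union, have the same largest scalar product.

• The union of two infinitesimally rigid codes whose intersection spans the space is infinitesimally rigid.

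• Adding a caged point preserves infinitesimal rigidity.

**1.3. Multiplicities and earlier work.** For codes over a finite alphabet, Manin [Man12] characterised the asymptotic bound as the boundary between code points of infinite and of finite multiplicity. For spherical codes, deformations produce infinite multiplicities on both sides of the bound. For this reason [ManMar19], sec. 2.10, distinguishes rigid codes from flexible ones. That discussion leaves open whether rigid codes reach the bound at all.

Cohn, Jiao, Kumar and Torquato [CoJiKuTo11] observed that rigidity seems to become uncommon among large kissing configurations as the dimension grows. The closest result to ours is in the recent preprint [Rig26], sec. 5.6. It constructs infinitesimally rigid kissing configurations of size $(2/\sqrt3)^n$ times a power of $n$. Thus rigid codes reach the exponent of the known *lower estimate*. We show that they reach the *true* exponent.

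**1.4. Results.**

**1.4.1. Theorem.** *Let $\varepsilon>0$, let $n$ be sufficiently large, and let $X\subset S^{n-1}$ be any kissing configuration. Then there exist a dimension $D$ with $n\le D\le(1+\varepsilon)n$, an infinitesimally rigid kissing configuration $Y\subset S^{D-1}$ with minimal angle exactly $\pi/3$, a subset $X_0\subset X$, and an injection $x\mapsto x^*$ of $X_0$ into $Y$, such that*
$$\operatorname{card}X_0\ge e^{-\varepsilon n}\operatorname{card}X,\qquad|\langle x^*,y^*\rangle-\langle x,y\rangle|\le\varepsilon,\qquad\operatorname{card}Y\le e^{O(\ln^2n)}\operatorname{card}X_0 .$$

As in [Man12], put $R_{rat}(X)=n^{-1}\lfloor\log_2\operatorname{card}X\rfloor$.

**1.4.2. Corollary.** *a) There are rigid codes of minimal angle $\pi/3$ whose dimensions tend to infinity and whose rates tend to $\alpha(\pi/3)$.*

*b) Let $R>0$ be rational. The number of isometry classes of rigid codes with minimal angle $\pi/3$ and $R_{rat}=R$ is infinite if $R<\alpha(\pi/3)$, and finite if $R>\alpha(\pi/3)$.*

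**1.4.3. Theorem.** *Every point $(R,\varphi)$ with $0<\varphi<\pi/2$ and $0\le R\le\alpha(\varphi)$ is a limit of code points of locally jammed codes of growing dimension.*

We do not prove full rigidity at angles other than $\pi/3$, and we obtain no new numerical estimate for $\alpha$. If the classical lower estimate should be sharp, Corollary 1.4.2 a) would also follow from [Rig26].

**1.5. Plan of the paper.** Nothing is known about the structure of an optimal code. Its caps of radius $\varphi$ may cover a typical point of the sphere exponentially many times, so there is no evident room to give each point its own supports. The supports must be shared, and yet each point needs at least $D$ *exact* contacts with them.

In Section 2, we construct a random set of *anchors* which has exact cages near a subexponential fraction of the points of any given code. In Section 3, we show that the anchors are sparse enough to leave room for further points, and prove Theorem 1.4.3. In Section 4, we fix the anchors by a rigid tree of root systems, and prove Theorem 1.4.1.

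## 2. Anchors and cages

**2.1. A polytope with many well centred facets.** Exact contacts will come from coincidences among integer scalar products. These are too rare to occur in sufficient number by themselves. The following polytope lets a point select, from many classes of anchors, those in which they do occur.

**2.1.1. Lemma.** *There is an absolute constant $C$ with the following property. For every $0<p<1/e$ there exist an integer $b$, a number $\tau\ge2$, a finite set $V\subset\mathbf Q^b$ of vectors with $|v|^2<Cb$, and a family $\mathcal F$ of at least $p^{-b}$ bases of $\mathbf R^b$ contained in $V$, any two of which share at most $b/\ln(1/p)$ elements. For $F\in\mathcal F$, the vector $h_F$ defined by $\langle v,h_F\rangle=1$, $v\in F$, satisfies:*

*(i) $\frac12<\tau|h_F|<2$ and $h_F=|h_F|^2\sum_{v\in F}\omega_vv$, where $\omega_v>0$, $\sum\omega_v=1$, $\sum\omega_v^2<C/b$.*

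*(ii) $\langle v,h_F\rangle<1$ for $v\in V\smallsetminus F$, and $\sum_{v\in V\smallsetminus F}e^{-4\tau^2(1-\langle v,h_F\rangle)}<Cb$.*

**Proof.** In this proof $c,C,C_1$ are positive absolute constants and $b$ is large. Let $\psi$ be the standard normal density. Let $V$ be a Poisson process whose intensity is $b\tau/\psi(\tau)$ times the standard Gaussian measure.

For a unit vector $u$, the half–space $H_u=\{\langle v,u\rangle\ge\tau-2/\tau\}$ has intensity at most $2e^2b$. Call a basis $F\subset V\cap H_u$ *$u$–good* if it satisfies (i) and (ii), and $\operatorname{card}(V\cap H_u)\le Cb$.

We count $u$–good bases in hyperplanes $\langle v,w\rangle=r$, where $\tau\le r\le\tau+1/\tau$ and the unit vector $w$ makes an angle at most $1/\tau$ with $u$. Write their elements as $rw+z_k$ with $z_k\perp w$. Let $e$ be the direction of the projection of $u$ to $w^\perp$. We impose the conditions $\frac12\le|\langle z_k,e\rangle|\le1$, which imply $F\subset H_u$.

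For independent standard Gaussian $z_1,\dots,z_b\in w^\perp$, these conditions have probability $c^b$. Fix the vector $\zeta=(\langle z_k,e\rangle)_k$, and let $\kappa$ be the vector of signed maximal minors of $(z_1,\dots,z_b)$. Its direction is uniform in $\zeta^\perp$. Its length is distributed as $|\zeta|\chi_2\cdots\chi_{b-1}$, with independent chi variables. Hence with probability at least $\frac12$,
$$|\kappa|\ge c^bb^{b/2},\qquad\|\kappa\|_1\ge\tfrac12\sqrt b\,|\kappa|.$$

All these conditions are invariant under $z_k\mapsto-z_k$. As in [We62], the $\kappa_k$ therefore have a common sign with conditional probability $2^{1-b}$. In that case (i) holds with $\omega_k=|\kappa_k|/\|\kappa\|_1$, and the simplex has volume $\|\kappa\|_1/(b-1)!$.

The remaining points of $V$ avoid $\langle v,w\rangle\ge r$ with probability at least $e^{-b}$. Given this, the sum in (ii) has mean at most
$$b\tau\int_0^\infty e^{(r-4\tau^2/r)y}\,dy\le b.$$
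By Markov's inequality, all conditions on the remaining points hold with probability at least $e^{-b}/2$.

The admissible $w$ fill an area of at least $c^bb^{-b/2}\tau^{1-b}$, and $\psi(r)/\psi(\tau)\ge e^{-2}$. The formulas of Mecke and of Blaschke–Petkantschin ([SchWe08], Chapters 3 and 7) now bound the expected number of $u$–good bases from below by
$$\frac{c^b}{b!}\cdot b^{-b/2}\tau^{1-b}\cdot\tau^{-1}\cdot(b\tau)^b\cdot b^{b/2}\ \ge\ c^b.$$
There are never more than $2^{Cb}$ of them. So one exists with probability at least $e^{-C_1b}$, uniformly in $\tau$.

Choose a set $U$ of $\lceil2e^{C_1b}p^{-b}\rceil$ unit vectors with mutual distances at least $\eta$, where $\eta>0$ depends only on $p$. For different $u,u'\in U$, the intensity of $H_u\cap H_{u'}$ is at most $\beta b$, where $\beta=\beta(\eta,\tau)\to0$ as $\tau\to\infty$. Put $\lambda=1/\ln(1/p)$. This intersection contains more than $\lambda b$ points with probability at most $(e\beta/\lambda)^{\lambda b}$.

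Choose first $\tau$ and then $b$ large. Outside an event of probability $e^{-C_1b}/2$, every such intersection has at most $\lambda b$ points, and all $|v|^2<Cb$. For some realisation outside this event, at least $p^{-b}$ elements of $U$ have a good basis. These bases form $\mathcal F$. The conditions on $V$ are open, so we may make it rational. ∎

**2.2. The main construction.** Fix a rational $s\in(0,1)$ and $0<\mu<s/2$. Put
$$\nu=s\mu,\qquad r_0=\frac12\ln\frac{1-\nu^2}{1-s^2}.$$
Once a unit vector $u$ is chosen, the *height* of a point is its scalar product with $u$. We denote by $\mathsf m_\beta$ the uniform probability measure on unit vectors of height $\beta$.

**2.2.1. Proposition.** *For every $\delta>0$ there is $\theta\in(0,\delta)$ with the following property. Let $n$ be large, $(1+\theta)n\le D\le(1+2\theta)n$, and $s_*\in\{s,s-1/D\}$. Let $X\subset S^{n-1}$ be finite. Then there are a subset $X'$ with $\operatorname{card}X'\ge e^{-\delta n}\operatorname{card}X$, points $u$ and $\hat x$ ($x\in X'$) of $S^{D-1}$, and a Poisson process $\mathcal A$ of anchors on $S^{D-1}$, such that:*

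*a) The height of $\hat x$ is within $\delta$ of $\mu$, and $\langle\hat x,\hat y\rangle$ is within $\delta$ of $\mu^2+(1-\mu^2)\langle x,y\rangle$.*

*b) A random displacement by at most $\delta$ carries the intensity of $\mathcal A$ to a measure bounded by $e^{(r_0+\delta)n}\mathsf m_\nu$.*

*c) For each $x\in X'$, with probability at least $e^{-\delta n}$, there is a unit vector $x^*$ within $\delta$ of $\hat x$ which has scalar product at most $s_*$ with all anchors and is caged, at the value $s_*$, by $O(n)$ of them.*

*d) For every anchor $a$, the vector $\sqrt2\,a$ is rational with common denominator $n^{O(1)}$, and has at least eight zero coordinates.*

The proof occupies sec. 2.3–2.7. We choose successively a small $\theta$, a large integer $M$, a large even $T$, the data of Lemma 2.1.1, and finally $n$. In these subsections, $o(1)$ is a quantity which this order of choices makes arbitrarily small.

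Write $D=N+m+4$, where $m$ is the largest multiple of $b$ not exceeding $\theta n/2$.

**2.3. Rounding.** For a random rotation $O$, round the coordinates of $M\sqrt n\,Ox$ to the nearest integers in $[-M^2,M^2]$. The mean square error is $o(1)M^2n$. So for some $O$, half of the points have relative error $o(1)$. Among them, a fraction $n^{-O(1)}$ give integer vectors that are permutations of each other. These points form $X'$.

Append to all these vectors the same *tail* of length $N-n$. It consists of $\lfloor\theta n/10\rfloor$ entries equal to an integer $K$, at least $\theta n/10$ entries equal to $1$, and zeros. From now on $x$ denotes the resulting vector in $\mathbf Z^N$.

Let $u$ be the normalised indicator of the $K$–entries of the tail, and let $\hat x=x/|x|$. Choose $K$, bounded independently of $n$, so that $\hat x$ has height $\mu+o(1)$. This gives a). By changing $O(\sqrt n)$ zeros of the tail to ones, we also make $|x|^2$ twice a square.

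**2.4. Classes and their selection.** Define $\sigma$ by
$$\sigma^2N=(1-\sqrt\theta)(s^{-2}-1)|x|^2.$$
It is of order $M$. Let $\mathsf g$ be the probability on $\mathbf Z^N$ proportional to $e^{-|\xi|^2/2\sigma^2}$, and put $\pi_j=\mathsf g\{g:\langle g,x\rangle=j\}$. The Fourier transform of $\mathsf g$ is positive by Poisson summation, so $\pi_j\le\pi_0$. Chebyshev's inequality then gives $\pi_0\ge1/n$.

Let $\Omega$ be the set of $\xi\in\mathbf Z^N$ with
$$\big||\xi|^2-|x|^2-\sigma^2N\big|\le\theta\sigma^2N,\qquad|\langle\xi-x,u\rangle|\le\theta\sigma\sqrt N.$$
Take independent Poisson processes on $\Omega$, called *classes*, each with intensity
$$\sigma^{-2}\pi_0^{-1}e^{|x|^2/2\sigma^2}\,\mathsf g(\xi).\tag{2.1}$$
There is one class for each pair $(i,v)$ with $1\le i\le m/b$, $v\in V$, and one additional class $0$. None of these objects depends on $x\in X'$.

Fix $x$, and call $\langle\xi-x,x\rangle$ the *level* of $\xi$. Without the restriction to $\Omega$, level $j$ would have intensity $\sigma^{-2}e^{-j/\sigma^2}\pi_j/\pi_0$. Hence, for real $j_0\ge0$, the levels above $j_0$ have total intensity at most
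$$2e^{-j_0/\sigma^2}.\tag{2.2}$$
The coordinates of $g\sim\mathsf g$ are independent and subgaussian, with variance $\sigma^2$ up to a relative error that vanishes as $M\to\infty$. So $x+g\notin\Omega$ has exponentially small probability, even conditionally on $g\perp x$. In particular, level $0$ has intensity at least $\sigma^{-2}/2$.

A class is *ready* if it has at least $T$ points of level $0$ and none of positive level. The probability $p_n$ of this is at least some $p\in(0,1/e)$ independent of $n$ and $b$. We use this $p$ in Lemma 2.1.1, and put $\ell=\lceil4\tau^2\sigma^2\rceil$.

For a fixed $i$ and $F\in\mathcal F$, let $A_F$ be the following event: the classes $(i,v)$ with $v\in F$ are ready, and for $v\notin F$ the class $(i,v)$ has no point of level above $\ell(1-\langle v,h_F\rangle)$. By (2.2) and the Lemma,
$$\mathbf P(A_F)\ge p_n^be^{-2Cb},\qquad\mathbf P(A_F)\le p_n^b,\qquad\mathbf P(A_F\cap A_{F'})\le p_n^{2b}e^b\quad(F\ne F').$$
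Since $\operatorname{card}\mathcal F\ge p_n^{-b}$, the Cauchy–Schwarz inequality gives
$$\mathbf P\Big(\bigcup_FA_F\Big)\ge\frac{e^{-4Cb}}{1+e^b}.\tag{2.3}$$
The essential point is that the constant in this exponent does not depend on $T$ or $M$.

When possible, let $F_i$ be the first $F$ for which $A_F$ occurs. The sum $\Sigma=\sum_i|h_{F_i}|^2$ takes $n^{O(1)}$ values. By permutation symmetry its distribution is the same for all $x$. Fix $\Sigma$ to be its most probable value.

Let $\mathcal E_x$ be the event that all $F_i$ exist, that they give this value, and that class $0$ is ready. By (2.3),
$$\mathbf P(\mathcal E_x)\ge n^{-O(1)}e^{-(4C+2)m}\ge2e^{-\delta n}.$$

**2.5. The anchors.** The conic $|x|^2+\ell^2\Sigma t^2=2r^2$ has a rational point with $t=0$. Parametrising it by lines through this point, we find positive rational $\gamma=1/t$ and $r$, with numerators and denominators $n^{O(1)}$, for which
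$$1-1/n<W:=\ell\Sigma\gamma^{-2}<1.$$
On $\mathcal E_x$ put
$$h=(\ell\gamma^{-1}h_{F_i})_i\in\mathbf R^m,\qquad w=(x,h,0)\in\mathbf R^D,\qquad x^*=w/|w|.$$
Then $|h|^2=\ell W$ is bounded, so $x^*-\hat x\to0$. Also $|w|^2=2r^2$. The number
$$P=\frac{(|x|^2+\ell)^2}{2r^2s_*^2}=s^{-2}|x|^2+O(1)$$
is twice a rational square.

To a point $\xi$ of class $(i,v)$ we associate the vector $(\xi,\gamma v^{(i)},q)$, where $v^{(i)}$ is $v$ placed in the $i$–th block of $\mathbf R^m$. To a point of class $0$ we associate $(\xi+\ell e,0,q)$, where $e$ is a coordinate vector at which the tail equals $1$. In both cases $q\in\mathbf Q^4$ is chosen by Lagrange's theorem to make the squared length equal to $P$. Its entries are then randomly permuted and given random signs.

This is possible because $\gamma^2|v|^2$ is at most an absolute multiple of $\sigma^2m$. Indeed, for small $\theta$ the required value of $|q|^2$ satisfies
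$$\tfrac12\sqrt\theta\,\sigma^2N\le|q|^2\le2\sqrt\theta\,\sigma^2N.\tag{2.4}$$

The anchors are these vectors divided by $\sqrt P$. They satisfy d). On $\mathcal E_x$, each of the vectors has scalar product at most $|x|^2+\ell$ with $w$, that is, $\langle a,x^*\rangle\le s_*$. Equality holds for the points of level $0$ in class $0$ and in the $m$ *selected* classes $(i,v)$, $v\in F_i$.

**2.6. The contacts form a cage.** Condition on the numbers of points of each level in each class, assuming that $\mathcal E_x$ holds. Take $T$ points $x+g$ of level $0$ from each selected class, and one from class $0$. The vectors
$$Z=(g,q/\sqrt n)\in x^\perp\oplus\mathbf R^4$$
are independent and symmetric. We claim that their scalar products with unit vectors are uniformly subgaussian, with variance bounded below. Here and in the rest of this subsection, constants depend only on $s,\mu,\theta,M$.

For $q$ the claim follows from (2.4). Up to conditioning on an event of probability tending to $1$, the vector $g$ is a centred Gaussian on the lattice $x^\perp\cap\mathbf Z^N$. It is subgaussian by Poisson summation, as in [Ba93].

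To bound its variance, take disjoint pairs of indices $(k,j)$ with $x_j=1$. The lattice vectors $e_k-x_ke_j$ are orthogonal and have bounded lengths. Given $g$ modulo their span over $\mathbf Z$, its components along them are independent shifted discrete Gaussians, with variances bounded below. Average over a random matching of the indices. For $y\perp x$ this gives
$$\mathbf E\langle g,y\rangle^2\ge\frac cn\sum_{j:\,x_j=1}|y-y_jx|^2\ge c'|y|^2,$$
which proves the claim.

Give the selected class $(i,v)$ the weight $w_{iv}=\ell\gamma^{-2}|h_{F_i}|^2\omega_v$. By Lemma 2.1.1 (i),
$$\sum w_{iv}=W,\qquad\sum w_{iv}\gamma v^{(i)}=h,\qquad\sum w_{iv}^2\le256\,C/m.\tag{2.5}$$
Consider the sublinear function
$$\Psi(y)=\frac2T\sum_{i,v}w_{iv}\sum_{t=1}^{T/2}\max\big(\langle Z_{iv,2t-1},y\rangle,\langle Z_{iv,2t},y\rangle\big).$$
For a unit vector $y$, its mean lies between two positive constants $2c_1$ and $c_2$. By (2.5), it deviates from the mean by more than $c_1$ with probability at most $2e^{-cmT}$.

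Choose $T$ so that a union bound applies to a net of mesh $c_1/8c_2$ in the unit sphere, whose dimension is less than $2n$. This choice does not involve $b$. Sublinearity extends the upper bound from the net to $\Psi\le3c_2$ on the sphere, and then extends the lower bound. With probability at least $\frac12$ we obtain
$$\Psi(y)\ge\tfrac12c_1|y|\quad\text{for all }y.\tag{2.6}$$

Suppose that $(\lambda x+y_1,y_2,y_3)$, with $y_1\perp x$, is orthogonal to $w$ and has non–positive scalar product with all chosen contacts. Put $y=(y_1,\sqrt n\,y_3)$. Then
$$\lambda|x|^2+\gamma\langle v^{(i)},y_2\rangle+\max_t\langle Z_{iv,t},y\rangle\le0,\qquad\lambda(|x|^2+\ell)\le O(\sqrt n)|y|.$$
Add these inequalities with the weights $w_{iv}$ and with the weight $(1-W)|x|^2/(|x|^2+\ell)\in(0,1/n)$. By (2.5), the terms without $y$ add up to $\lambda|x|^2+\langle h,y_2\rangle=0$. Thus $\Psi(y)\le O(n^{-1/2})|y|$, and (2.6) forces $y=0$.

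All the inequalities are then equalities. The last one gives $\lambda=0$. The others give $y_2=0$, since each $F_i$ is a basis. This proves c).

**2.7. The intensity.** On $\Omega$, the intensity (2.1) is at most $(2\pi e\sigma^2)^{-N/2}e^{o(1)n}$. Spread each lattice point uniformly over its unit cube. The resulting measure is bounded by the same multiple of Lebesgue measure on a region invariant under rotations about $u$. In this region the component along $u$ is $(\mu+o(1))|x|$, and the squared distance from the axis is
$$(1+o(1))\big((1-\mu^2)|x|^2+\sigma^2N\big)=(1+o(1))\,e^{2r_0}\sigma^2N.$$
The bounding measure therefore has mass at most $e^{(r_0+o(1))n}$. There are $O(n)$ classes.

By (2.4), an anchor is within $o(1)$ of $\xi/|\xi|$, whose height is $\nu+o(1)$. This gives b) with $\mathsf m_\nu$ taken in $\mathbf R^N$.

Finally, condition $\mathsf m_\nu$ in $\mathbf R^D$ on the last $D-N$ coordinates having length at most $2\sqrt\theta$. This event has probability at least $\frac12$, and the conditioned measure is an $o(1)$–displacement of the measure in $\mathbf R^N$. Proposition 2.2.1 is proved. ∎

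## 3. Clouds and locally jammed codes

**3.1. Room around the anchors.** Suppose that to each anchor $a$ we attach, independently, a random set containing $a$, of cardinality at most $e^{o(n)}$. We call it the *cloud* of $a$, and require its law to be equivariant under $O(D)$. A cloud is *low* if its points other than $a$ have heights in $[-\nu-2\delta,\,s\nu+2\delta]$.

**3.1.1. Lemma.** *There is $c=c(s,\mu)>0$, with $\sqrt{1-s^2}\le e^{-r_0-4c}$, such that for small $\delta$, large $n$ and each $x\in X'$, the following hold with probability at least $1-e^{-cn}$.*

*a) Every point of a low cloud, other than its anchor, has scalar product less than $s-2\delta$ with $\hat x$.*

*b) If $\langle a,\hat x\rangle\ge s-2\delta$ and the cloud of $a$ is low, then its points have scalar products less than $s-\delta$ with the points of all other low clouds.*

*c) $\operatorname{card}\mathcal A\le e^{(r_0+2c)n}$.*

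**Proof.** Fix a point of height $\beta$, with $|\beta|\le\mu$, and let $|\beta'|\le\nu$. The points having scalar product at least $s$ with it form a cap in the parallel of height $\beta'$. Its $\mathsf m_{\beta'}$–measure is at most $e^{o(n)}\max(0,\Theta)^{n/2}$, where
$$\Theta(\beta,\beta')=\frac{1-s^2-(\beta'-s\beta)^2/(1-\beta^2)}{1-\beta'^2}.$$
We have $\Theta\le e^{-2r_0}$, with equality only at $\pm(\mu,\nu)$. Choose $c$ so that $\Theta\le e^{-2r_0-8c}$ on $\{\mu\}\times[-\nu,s\nu]$ and on $[-\nu,\nu]^2$.

Displace the anchors as in Proposition 2.2.1 b), and rotate their clouds along with them. The intensity of cloud points is then at most $e^{(r_0+2\delta)n}$ times a mixture of the measures $\mathsf m_{\beta'}$.

Let $\delta'$ denote a quantity tending to zero with $\delta$. The expected number of points violating a) is at most $e^{(\delta'-4c)n}$. The same bound holds for the number of points of low clouds having scalar product at least $s-\delta$ with a given point of height at most $\nu+2\delta$ in absolute value. The expected number of anchors with $\langle a,\hat x\rangle\ge s-2\delta$ is at most $e^{\delta'n}$. Mecke's formula and Markov's inequality give all three assertions. ∎

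**3.2. Preliminary spoiling.** Let $X$ be an $s$–code. By averaging, for some unit vector $v$ a fraction $n^{-O(1)}(1-4\mu^2)^{n/2}$ of its points satisfy $2\mu\le\langle x,v\rangle\le2\mu+1/n$. Project these points to $v^\perp$, normalise them, and apply Proposition 2.2.1 to the result. If $\delta$ is small in terms of $s$ and $\mu$, then for different points of the original code we get
$$\langle x^*,y^*\rangle<s-\delta,\qquad\langle x^*,y^*\rangle=\langle x,y\rangle+O(\mu^2).\tag{3.1}$$

**3.3. Locally jammed codes.**

**3.3.1. Lemma.** *Let $s=t/k$, and let $D$ be a large multiple of $2k$. There is an $(s-1/D)$–code in $S^{D-1}$, of cardinality $D^{O(1)}$, in which every point is caged by other points.*

**Proof.** Divide the coordinates of $\mathbf C^{D/2}$ into $k$ equal groups arranged in a cycle. Let $S_1,\dots,S_k$ be the unions of $k-t$ consecutive groups, and put $Q=2\operatorname{card}S_j+1$.

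For each $j$ independently, label $S_j$ by $1,\dots,(Q-1)/2$, in random order and with random signs. Let $g_j$ multiply the coordinate with label $l$ by $e^{2\pi il/Q}$, and fix the coordinates outside $S_j$. Our code is the normalised orbit of $\mathbf 1=(1,\dots,1)$ under the group generated by the $g_j$.

The orbit under one $g_j$ is a regular simplex whose edges span $\mathbf C^{S_j}$ over $\mathbf R$. Its normalised scalar products equal $s-1/D$.

A product involving at least two $g_j$ acts on at least $k-t+1$ groups. On each of them, the sum of its entries has mean $O(1)$. By Azuma's inequality, for a suitable labelling all these $D^{O(1)}$ sums are $o(D)$. Such products therefore give scalar products at most $s-1/k+o(1)$.

The sum of the contacts of $\mathbf 1$ is proportional to $\mathbf 1$. So a vector orthogonal to $\mathbf 1$ and non–positive on them is orthogonal to all $k$ simplices, and hence is zero. ∎

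**3.3.2. Proof of Theorem 1.4.3.** Choose a rational $s>\cos\varphi$ close to $\cos\varphi$. Choose a $\cos\varphi$–code $X$ of large dimension and of rate close to $R$. Apply sec. 3.2 with $s_*=s-1/D$.

As the cloud of $a$, take a uniformly rotated copy of the code of Lemma 3.3.1 containing $a$. Each of its other points is a multiple of $a$, with coefficient in $[-1,s]$, plus a uniformly oriented vector in $a^\perp$. So the cloud is low except with exponentially small probability.

Call $x$ *successful* if $x^*$ exists, the anchors of its cage have low clouds, and the assertions of Lemma 3.1.1 hold for $x$. This has probability at least $\frac12e^{-\delta n}-e^{-cn}\ge\frac14e^{-\delta n}$. Fix a realisation in which at least this fraction of $X'$ is successful.

The successful $x^*$, together with the clouds of the anchors in their cages, form an $s_*$–code in which every point is caged. Its cardinality lies between $e^{-O(\mu^2+\delta)n}\operatorname{card}X$ and $n^{O(1)}\operatorname{card}X$. It remains to let $\delta,\mu\to0$ and $s\to\cos\varphi$. ∎

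## 4. Rigid kissing configurations

Now $s=s_*=\frac12$. Let $E=4^k$ be the largest power of $4$ not exceeding $n^{1/10}$, and put
$$d=4\lceil\ln^2n\rceil,\qquad L=\lceil n^{\ln n}\rceil.$$
We take $D$ divisible by $16dE^5$ and, if desired, by any fixed integer. *Dyadic* means having entries in $\mathbf Z[\frac12]$. Matrices are compared in the operator norm.

**4.1. Root systems.** For a *frame* $G\in O(D)$, let $\Delta(G)$ be the set of its *roots* $G(\pm e_i\pm e_j)/\sqrt2$, $i\ne j$. It is an infinitesimally rigid kissing configuration ([CoJiKuTo11], Corollary 3.4).

A *step* is an orthogonal matrix which, after permuting rows and columns, is a direct sum of $4\times4$ blocks with entries $\pm\frac12$. A *path* is a sequence of frames $G_0,G_1,\dots$ in which each $G_t^{-1}G_{t+1}$ is a step. The path is *flat* if the entries of $G_t^{-1}G_{t'}$ have absolute value at most $\frac14$ whenever $|t-t'|\ge2$.

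**4.1.1. Lemma.** *Consecutive root systems along a path have spanning intersection. The roots along a flat path form a kissing configuration.*

**Proof.** A step sends $\pm e_i\pm e_j$ to a vector of the same form if $i,j$ lie in one block. These vectors span. Otherwise the image has eight non–zero entries $\pm\frac12$, so its scalar product with any $\pm e_{i'}\pm e_{j'}$ is at most $1$. For non–consecutive frames, flatness gives the same bound. ∎

An *elementary reflection* is a reflection in a vector with four non–zero entries $\pm\frac12$. It is conjugate by a step to a change of one sign, and so is a product of two steps.

We use the Solovay–Kitaev theorem in the following form: if a finite symmetric set generates a dense subgroup of $SO(8)$, then its words of length $(\ln(1/\eta))^{O(1)}$ are $\eta$–dense as $\eta\to0$. See [Ku23], [Va13].

**4.1.2. Lemma.** *For $j\ge8$ and $0<\eta<\frac12$, every element of $O(j)$ is within $\eta$ of a product of $(j\ln(1/\eta))^{O(1)}$ elementary reflections and signed permutations.*

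**Proof.** Let $j=8$. Two elementary reflections whose normals have scalar product $\frac14$ give a rotation of infinite order. The Lie algebra of the closure of our group is thus non–zero. It is invariant under signed permutations, which act irreducibly on $\mathfrak{so}(8)$. So the group is dense, and the Solovay–Kitaev theorem applies.

For general $j$, write the matrix as a product of at most $j^2$ rotations in coordinate planes and a sign change. ∎

**4.2. Wires.** Index the coordinates by $\mathbf Z/(D/E)\times\{0,\dots,E-1\}$. For $j=0,1,2,3$, let $\mathcal P_j$ be the partition into the blocks $\{(l+jy,y):0\le y<E\}$. Call the sets $y=\mathrm{const}$ *rows*. Since $D/E>3E$, blocks of different partitions share at most one coordinate. The same is true of a block and a row.

Let $\mathcal W_j$ be the group of signed permutations preserving each block of $\mathcal P_j$. Fix a symmetric orthogonal $4\times4$ matrix $H$ with entries $\pm\frac12$. Let $H_j$ act by $H^{\otimes k}$ on each block of $\mathcal P_j$.

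A *sweep* of type $j$ is a product $wH_jw'$, with $w,w'$ independent and uniform in $\mathcal W_j$. We regard it as a path of $k$ steps, one for each tensor factor. A reversed sweep is again a sweep.

**4.2.1. Lemma.** *A path made of at most $L$ independent sweeps, consecutive ones having different types, is flat with probability at least $1-e^{-n^{1/20}}$. The same holds in dimension $4E^2$ in place of $D$.*

**Proof.** Consider a product of $l\ge2$ consecutive steps. If it meets at most two sweeps, each entry is a single product and has absolute value at most $2^{-l}$.

Otherwise write it as $AA'$, where $A$ ends with the second sweep met. The entries of $A$ have absolute value at most $E^{-1/2}$. Its law is invariant under changes of sign of its columns, and it is independent of $A'$. By Hoeffding's inequality, an entry of $AA'$ exceeds $\frac14$ in absolute value with probability at most $2e^{-E/32}$. Take a union bound. ∎

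A *wire* is a path consisting of a sweep of type $2$ or $3$, followed by $\Lambda$ *rounds*. Each round is a sweep of type $0$ followed by a sweep of type $1$. The next argument, which derives mixing from approximation, follows an idea of [Do02] and [Va13].

**4.2.2. Lemma.** *For a suitable $\Lambda=D^{O(1)}$, a wire can be coupled with a Haar random element of $O(D)$ so that its product is within $D^{-50}$ of this element with probability at least $1-D^{-40}$.*

**Proof.** Let $\rho$ be the right regular representation of $O(D)$. Let $\Pi_0,\Pi_1,\Pi_1'$ be the projections to the invariants of $\mathcal W_0$, $\mathcal W_1$, $H_1\mathcal W_1H_1^{-1}$. Averaging over a round is the operator
$$S=\Pi_0\,\rho(H_0)\,\Pi_0\Pi_1\Pi_1'\,\rho(H_1).$$

The blocks of $\mathcal P_0$ and $\mathcal P_1$ connect all coordinates. So the first two groups generate all signed permutations by words of polynomial length. The third group contains a step, namely the conjugate of $I\otimes\operatorname{diag}(-1,1,1,1)$. Put $\eta=e^{-D^3}$. By Lemma 4.1.2, words of some length $l=D^{O(1)}$ in the three groups are $\eta$–dense.

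Let $f$ be $1$–Lipschitz with mean zero. Suppose that $\|Sf\|_2^2\ge(1-\kappa^2)\|f\|_2^2$, where $\kappa=1/(12l)$. Put $f'=\rho(H_1)f$. Each of the three successive projections applied to $f'$ moves its argument by at most $\kappa\|f\|_2$. Hence each element of the three groups moves $f'$ by at most $6\kappa\|f\|_2$, and
$$\|\rho(G)f'-f'\|_2\le\tfrac12\|f\|_2+\eta\quad\text{for all }G.$$
Averaging over $G$ gives $\|f\|_2\le2\eta$.

The operator $S$ increases neither the norm nor the Lipschitz constant. Thus $\|S^\Lambda f\|_2\le2\eta$ after polynomially many rounds. A ball of radius $D^{-100}$ has Haar measure $e^{-O(D^2\ln D)}$, so $\|S^\Lambda f\|_\infty\le2D^{-100}$. Kantorovich duality and Markov's inequality give the coupling. ∎

**4.3. Exact contacts.** Wires reach prescribed positions only approximately. The next two lemmas make the contacts exact. Put $u_0=(e_1+e_2)/\sqrt2\in\mathbf R^d$.

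**4.3.1. Lemma.** *Let $y\in\mathbf R^d$, $|y|\le1$, and let $Y=2^h\sqrt2\,y$ be integral, where $h\ge D$. Suppose that no odd prime divides all the first $d-8$ entries of $Y$, and that $\langle u_0,y\rangle=\frac12(1+\eta)$ with $D^{-11}\le\eta\le D^{-9}$. Then there is a product $U$ of $O(dh)$ steps in $\mathbf R^d$ with*
$$\langle Uu_0,y\rangle=\tfrac12,\qquad|Uu_0-u_0|\le D^{-4}.$$

**Proof.** Write $Y=(Y',Y'')$ with $Y''\in\mathbf Z^8$. Put $Q=|Y''|^2$, or $Q=1$ if $Y''=0$. There are four pairwise orthogonal vectors in $\mathbf Z^8$ of squared length $Q$, all orthogonal to $Y''$. For $Y''\ne0$ they are its products with imaginary octonion units. Let $Q'$ be the odd part of $Q$.

The integer solutions of $\langle v',Y'\rangle=2^h$ form a coset of the lattice $\Gamma=Y'^\perp\cap\mathbf Z^{d-8}$. Modulo any odd prime, the standard quadratic form has rank at least $d-10$ on $\Gamma$. So $|v'|^2=2$ has a non–singular solution in this coset modulo that prime. By Hensel's lemma and the Chinese remainder theorem, it has a solution modulo $Q'$.

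Add to this solution an element of $2^{-h'}Q'\Gamma$, with $h'=O(h)$, so as to bring it within $D^{-20}$ of $(e_1+e_2)/(1+\eta)$. Now $2-|v'|^2$ is a positive element of $Q\,\mathbf Z[\frac12]$, of size $O(\eta)$. By Lagrange's theorem it equals $|v''|^2$ for a dyadic combination $v''$ of our four vectors.

The vector $v=(v',v'')$ has denominator $2^{O(h)}$ and satisfies
$$|v|^2=2,\qquad\langle v,Y\rangle=2^h,\qquad|v-e_1-e_2|=O(\sqrt\eta).$$

It remains to reduce $v$ to $e_1+e_2$. We use the parity argument of exact circuit synthesis, cf. [AmGlRo20]. If $2^jv$ is integral and $j\ge1$, the number of its odd entries is divisible by $4$. Any four odd numbers have a signed sum congruent to $2$ modulo $4$, and the corresponding elementary reflection makes all four even. So $d/4$ reflections suffice to halve the denominator. We end with an integer vector of squared length $2$, which is a signed permutation of $e_1+e_2$. ∎

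**4.3.2. Lemma.** *Let $a$ be an anchor, and $\tilde z$ a unit vector with $\langle a,\tilde z\rangle=\frac12$. Let $M_1,\dots,M_D$ be $(d-8)\times D$ matrices with orthonormal rows and entries in $2^{-h}\mathbf Z$, where $h\ge D$. Then there is a unit vector $z$, with $\sqrt2\,z\in2^{-O(h)}\mathbf Z^D$, such that $\langle a,z\rangle=\frac12$, $|z-\tilde z|\le D^{-20}$, and for each $j$ no odd prime divides all numerators of $\sqrt2\,M_jz$.*

**Proof.** Apply Lemma 4.1.2 on eight coordinates where $a$ vanishes. After this dyadic change of basis, we may assume that on the last four coordinates $a$ vanishes and $\tilde z$ has length at most $D^{-50}$.

Consider vectors vanishing on these four coordinates. Let $\Gamma$ be the lattice of integer ones orthogonal to $a$. It is primitive of corank $5$, and has a basis $b_i$ of length $n^{O(1)}$. The equation $\langle z',\sqrt2\,a\rangle=1$ has an integer solution, because $\sqrt2\,a$ is rational of squared length $2$.

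Put $J=2^{5h}$. Choose a solution $z_1\in J^{-2}\mathbf Z^D$ within $O(D^{-45})$ of $\sqrt2\,\tilde z$, with $D^{-45}\le2-|z_1|^2\le2D^{-45}$. Let
$$z'=z_1+J^{-2}\sum\beta_ib_i,$$
where the $\beta_i$ are independent and uniform in $\{1,\dots,J\}$. Complete $z'$ on the last four coordinates to a vector $\sqrt2\,z$ of squared length $2$, by Lagrange's theorem. Only the assertion about primes remains to be checked.

Fix $j$. The integer row vectors $\lambda$ annihilating the last four columns of $M_j$ form a primitive lattice of rank at least $d-12$. Since $M_jM_j^T=I$, the matrix $M_j$ has full rank modulo every odd prime $p$. So the affine forms $\beta\mapsto\lambda M_jz'$ have linear parts of rank at least $d-17$, both modulo $p$ and over $\mathbf Q$.

All these forms vanish modulo $p$ with probability at most $(2/\min(p,J))^{d-17}$. They all vanish in $\mathbf Q$ with probability at most $J^{17-d}$. Outside the latter event, one of them has a non–zero numerator of size $J^{O(1)}$, so only primes $p\le J^{O(1)}$ matter. Summing over these primes and over $j$ gives a failure probability $O(D(2/3)^d)<1$. ∎

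**4.4. Corrections.** The path supplied by Lemma 4.3.1 need not be flat. We repair this by running a fixed flat path alongside it.

By Lemma 4.2.1, there is a flat path $K_0=I,K_1,\dots,K_L$ in dimension $4E^2$. Follow the frames $K_i\otimes K_j$ along an induced path of length at least $L^2/2$ in the square grid, starting at $(0,0)$. The result is a flat path in dimension $16E^4$, which we call the *clock*. Its length is of order $L^2$, but its denominators divide $2^{2L}$.

Now take any path in $\mathbf R^d$ from $I$ to $U$, with at most $L^2/8$ steps. Perform it on the first factor of $\mathbf R^d\otimes\mathbf R^{16E^4}$, while the whole clock runs on the second factor. Leave at least two clock steps between any two of its steps.

The combined path is flat. Indeed, a segment of length at least two contains either two clock steps, or exactly one step on each factor.

Cut each row of coordinates into pieces of size $16dE^4$, and perform the combined path on all pieces simultaneously. We call the resulting path in $\mathbf R^D$ a *correction*.

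Let $\kappa_0$ be the first column of the last clock frame, placed in the first piece. Put $q_0=u_0\otimes\kappa_0$. The last frame of a correction has the root $Uu_0\otimes\kappa_0$.

Every column of every frame of a correction lies in one of $O(DL^2)$ fixed subspaces $\mathbf R^d\otimes\kappa$, where $\kappa$ is a column of a clock frame in one of the pieces. So there is a fixed set $\mathcal N$ of $e^{O(\ln^3n)}$ unit vectors approximating all roots of all corrections within $1/D$.

**4.4.1. Lemma.** *With probability at least $1-2e^{-n^{1/20}}$, a wire has the property that its continuation by any correction is flat.*

**Proof.** We must consider a final segment of the wire multiplied by an initial segment of a correction. If the former lies within the last sweep, each entry is a single product of two numbers of absolute value at most $\frac12$.

Otherwise, note that the last sweep sends each $e_i\otimes\kappa$ to a vector with entries of absolute value at most $E^{-1/2}$, with independent random signs. After the preceding steps are applied, a given entry exceeds $1/(4\sqrt d)$ in absolute value with probability at most $2e^{-E/(32d)}$. Take a union bound, and then apply Cauchy–Schwarz in $\mathbf R^d\otimes\kappa$. ∎

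**4.5. The tree.** Apply sec. 3.2 to the given kissing configuration. We first choose *ideal* positions, marked by tildes.

For each anchor $a$, take a uniformly rotated regular simplex $f_1,\dots,f_D$ of unit vectors in $a^\perp$, and put
$$\tilde z_i=\tfrac12a+\tfrac{\sqrt3}2f_i.$$
In the same way, surround each $\tilde z_i$ by points $\tilde t_{i1},\dots,\tilde t_{iD}$, but with scalar product $\frac12(1+D^{-10})$ in place of $\frac12$.

For each pair $(i,j)$ introduce two vertices. The *leaf* carries a Haar random frame $\tilde G_{ij}$ conditioned on $\tilde G_{ij}q_0=\tilde t_{ij}$. Its parent, the *hub*, carries an independent Haar random frame.

Join the hubs of all anchors to a common origin by a binary tree of minimal depth, the *trunk*. Its other vertices also carry independent Haar random frames.

To each edge, going from a frame $\tilde G$ to a frame $\tilde G'$, attach a wire coupled with $\tilde G^{-1}\tilde G'$ as in Lemma 4.2.2, using independent auxiliary randomness. Wires leaving the same vertex begin with different types. The *ideal roots* of the edge are the roots along this wire started at $\tilde G$.

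Conditionally on the anchors and the leaf frames, each increment $\tilde G^{-1}\tilde G'$ is Haar distributed, and the increments of two adjacent edges are independent. So the preceding lemmas apply to their wires.

The cloud of $a$ consists of $a$, the points $\tilde z_i$, and, for each of its leaves, the ideal roots of the last edge together with $\tilde G_{ij}\mathcal N$. These clouds satisfy the assumptions of sec. 3.1.

**4.5.1. Definition.** *An anchor is sound if its cloud is low and the following hold for the edges leading from the origin to its leaves.*

*a) The product of each wire is within $D^{-50}$ of the increment of its edge.*

*b) Each wire, joined to the wire of any adjacent edge, is flat. The wires ending at leaves have the property of Lemma 4.4.1.*

*c) The ideal roots of each trunk edge have scalar products less than $\frac12-\delta$ with the ideal roots of all edges disjoint from it, with all anchors and all points $\tilde z$, and with all sets $\tilde G\mathcal N$ of leaves.*

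*d) For a cloud point $y$ belonging to the leaf $(i,j)$, we have $\langle y,\tilde z_i\rangle\le\frac12\langle y,\tilde t_{ij}\rangle+\delta$. Its scalar products with $a$, with the other $\tilde z_{i'}$, and with the cloud points of the other leaves of $a$ are at most $\frac13$.*

**4.5.2. Lemma.** *Condition on a set of at most $e^{(r_0+2c)n}$ anchors. Then each anchor is sound with probability $1-O(D^{-30})$. For each $x\in X'$, with probability tending to $1$, all ideal roots of the trunk have scalar product less than $\frac12-2\delta$ with $\hat x$.*

**Proof.** An anchor involves $O(D^3)$ edges, so a) and b) follow from Lemmas 4.2.1, 4.2.2 and 4.4.1.

An ideal root of a trunk edge is uniform on the sphere. It is independent of each point with which it is compared in c). There are at most $e^{(r_0+2c)n+o(n)}$ points altogether. For small $\delta$, a cap $\langle\cdot,y\rangle\ge\frac12-2\delta$ has measure at most $e^{-(r_0+3c)n}$. This proves c) and the last assertion.

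A cloud point of the leaf $(i,j)$ has the form $\tilde G_{ij}q$, with $q$ independent of $\tilde G_{ij}$. Given the simplices and the other leaves, it equals $\langle q,q_0\rangle\tilde t_{ij}$ plus a uniformly oriented vector in $\tilde t_{ij}^\perp$. Except with exponentially small probability, this last vector has scalar product at most $\delta/4$ in absolute value with any given unit vector.

For the same reason, $\tilde t_{ij}$ has scalar products close to $\frac14,\frac18,\frac14,\frac1{16}$ with $a,\tilde z_{i'},\tilde t_{ij'},\tilde t_{i'j''}$ respectively, where $i'\ne i$ and $j'\ne j$. The heights of $\tilde z_i$ and $\tilde t_{ij}$ are within $\delta$ of $\nu/2$ and $\nu/4$. A union bound over the cloud gives d), and shows that the cloud is low. ∎

**4.6. Proof of Theorem 1.4.1.** Call $x\in X'$ *successful* if $x^*$ exists, the anchors of its cage are sound, and the assertions about $\hat x$ in Lemmas 3.1.1 and 4.5.2 hold, including the bound on $\operatorname{card}\mathcal A$.

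The cage is determined by the anchors and has $O(n)$ elements. So success has probability at least $\frac12e^{-\delta n}-2e^{-cn}\ge\frac14e^{-\delta n}$. Fix a realisation in which at least this fraction is successful, and let $X_0$ be the set of successful points. For small $\mu$ and $\delta$, it has the size and the scalar products required in the theorem, by (3.1).

Keep only the anchors in the cages of $X_0$, and the edges leading to their leaves. We now replace ideal positions by actual ones.

At the origin, choose by Lemma 4.1.2 a dyadic frame within $D^{-50}$ of the ideal frame. Define the other frames by multiplying along the wires. They are within $D^{-48}$ of the ideal ones, and their denominators divide $2^L$. Denote the leaf frames of an anchor $a$ by $G_{ij}$.

For each $i$, apply Lemma 4.3.2 to $\tilde z_i$, where $M_j$ has the rows $G_{ij}(e_l\otimes\kappa_0)$, $l\le d-8$, and $h=3L$. We obtain a point $z_i$ with $\langle z_i,a\rangle=\frac12$.

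Next apply Lemma 4.3.1 to the vector with entries $y_l=\langle G_{ij}(e_l\otimes\kappa_0),z_i\rangle$, $l\le d$. It gives a product $U$ of $O(dL)<L^2/8$ steps. Continue from $G_{ij}$ by the corresponding correction. Its last frame has a root $t_{ij}$ with
$$\langle t_{ij},z_i\rangle=\tfrac12,\qquad|t_{ij}-\tilde t_{ij}|=O(D^{-4}).$$

Let $Y$ consist of the roots of all these frames, the points $z_i$, the retained anchors, and the points $x^*$ with $x\in X_0$. Each point other than the $x^*$ is within $2/D$ of a cloud point or of an ideal root of the trunk. We check that $Y$ is a kissing configuration.

• Pairs involving some $x^*$ are covered by (3.1), Proposition 2.2.1 c), Lemma 3.1.1 a) and Lemma 4.5.2.

• Roots on equal or adjacent edges, and roots on one last edge together with its correction, are covered by 4.5.1 b) and Lemma 4.1.1.

• All other pairs involving the trunk are covered by 4.5.1 c).

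• Pairs coming from different clouds are covered by Lemma 3.1.1 b).

• Within one cloud, a root $y\ne t_{ij}$ of the leaf $(i,j)$ has $\langle y,t_{ij}\rangle\le\frac12$. So $\langle y,z_i\rangle<\frac12$ by 4.5.1 d). We also have $\langle z_i,z_{i'}\rangle=\frac14+o(1)$. The remaining pairs are either prescribed contacts or are covered by 4.5.1 d).

The frames form a tree whose edges are steps. By Lemma 4.1.1 and the first rule of sec. 1.2, their roots form an infinitesimally rigid code.

A regular simplex of unit vectors in $\mathbf R^{D-1}$ contains the ball of radius $1/(D-1)$ about its centre, while our errors are $O(D^{-4})$. So the $t_{ij}$ cage $z_i$, and the $z_i$ cage $a$. Finally, the anchors cage the $x^*$. By the second rule of sec. 1.2, $Y$ is infinitesimally rigid.

Each $x\in X_0$ requires at most $L^2D^{O(1)}=e^{O(\ln^2n)}$ points. This completes the proof. ∎

**4.7. Proof of Corollary 1.4.2.** For a), apply the theorem to optimal kissing configurations along a sequence realising $\alpha(\pi/3)$, and let $\varepsilon\to0$.

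Let $0<R<\alpha(\pi/3)$ be rational. For small $\varepsilon$ we obtain arbitrarily large $D$, divisible by the denominator of $R$, with $\operatorname{card}X_0\ge2^{RD}$. The argument of sec. 4.6 applies to every non–empty subset of $X_0$. Add its points one at a time, with their supports, until the cardinality first reaches $2^{RD}$. Each addition contributes at most $e^{O(\ln^2n)}$ points, so the cardinality is then less than $2^{RD+1}$. This rigid code has $R_{rat}=R$.

If $R>\alpha(\pi/3)$, only finitely many dimensions and cardinalities are possible. For each of them, the ordered kissing configurations form a semialgebraic set, which has finitely many path components. The component of a rigid code of minimal angle $\pi/3$ consists of codes isometric to it. Hence there are finitely many isometry classes. ∎
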